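# A polynomial-time posterior sampler for low-rank quantum tomography

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bayesian quantum tomography requires samples from a posterior distribution over density matrices. Under a low-rank prior this posterior is not log-concave, and the samplers in use have no running-time guarantee. We propose a diffusion on Burer-Monteiro factors and prove that it samples the posterior defined by the exact Born likelihood and the uniform prior on rank-$r$ factors. We assume that $r$ is fixed, that the $n$-qubit state is drawn from the prior, and that $N\sim\alpha r^22^n$ copies are each measured in a uniformly random Pauli basis. Every $\alpha>0$ is covered except the critical value $\alpha=1$. For any fixed $\epsilon$ and large $n$, the algorithm runs in time polynomial in $2^n$, and its output law is within $\epsilon$ of the posterior in Wasserstein distance, on average over the data. In this regime the posterior does not concentrate around any state. The result extends to an unknown rank with a fixed upper bound, away from the critical sample sizes.

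## 1 Introduction

Quantum tomography estimates the density matrix $\rho^0\in\mathbb C^{d\times d}$ of an $n$-qubit system, $d=2^n$, from measurements of independent copies. The Bayesian approach returns a distribution over the states compatible with the data [Blu10]. This matters most when copies are scarce, since no single estimate is then reliable.

The obstacle is computation. Adel et al. [AAC+26] exploit low rank by writing $\rho=YY^*$ with $Y\in\mathbb C^{d\times r}$, and run a Langevin chain on $Y$. Their experiments are encouraging, but their target is not log-concave and they leave convergence open. Behind this lies a more basic question: can a low-rank tomography posterior be sampled efficiently by any algorithm?

We answer it positively for typical states of fixed rank. The number of copies is proportional to $2^n$, so only a vanishing fraction of the $3^n$ Pauli experiments is ever performed.

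### 1.1 Related works

Posterior computations in tomography use Metropolis-Hastings [Blu10, MA17], particle filters [GCC16], Crank-Nicolson proposals [LLJL20] or Langevin dynamics [AAC+26]. None of these works bounds the time needed to approach a low-rank posterior. Some assumption on the data is necessary: for adversarial outcome vectors, approximating Bayesian averages over pure states is NP-hard in the dimension $d$ [Mei21].

Point estimation is better understood. Pure states can be learned from $\tilde O(2^n)$ suitably chosen Pauli measurements [GGH+26], and approximate message passing has been studied numerically for Pauli observables [SCK+25]. These methods do not produce posterior samples.

Our starting point is stochastic localization [Eld13]. El Alaoui, Montanari and Sellke turned it into a sampler with Wasserstein guarantees for the Sherrington-Kirkpatrick model [EMS22], and Montanari and Wu did so for spiked matrix and linear models with Gaussian disorder [MW23]. These samplers recompute a conditional mean at each step. They need it to be stable, which is proved through local convexity of a Thouless-Anderson-Palmer (TAP) free energy. Reaching a critical point in this way has required Gaussian comparison inequalities [Cel24], which do not apply to Pauli data. We instead drive the process by an inverse Hessian, an idea from the spin glass literature [JSS24, DLSS26].

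Several other tools are adapted from earlier work:

- bounds on graph sums [MS12] and cactus expansions of message passing [WZF24, GJKP26];
- the proof of Bayes optimality by integrating derivatives of the mutual information [DM14];
- spectral initialization of message passing [MV21];
- the barrier method [BSS12, CT18].

### 1.2 Contributions

Theorem 1 gives a polynomial-time sampler for the rank-$r$ posterior, accurate in Wasserstein distance, for every fixed $r$ and every limiting ratio $N/(r^2d)\to\alpha\ne1$. To our knowledge, no such guarantee has been published, even for pure states measured in Haar-random bases. Theorem 2 treats an unknown bounded rank.

The proof needs no convexity of a free energy. We clip the spectrum of the Hessian before inverting it, which makes the diffusion globally stable. We then show that the clipping is invisible along the trajectory of the true posterior.

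Our target uses the exact likelihood and the uniform prior, whereas [AAC+26] uses a quadratic pseudo-likelihood and a Student prior. We make no claim about the convergence of that Langevin chain.

## 2 Bayesian quantum tomography

Each of $N$ copies is measured in one of the $3^n$ Pauli bases, chosen independently and uniformly. An outcome is a rank-one projector $vv^*$. We record the unit vector $v$, multiplied by an independent uniform phase.

Let $\nu$ be $d$ times the law of a tensor product of $n$ independent uniform Pauli eigenvectors, with a uniform phase. Then $\int vv^*\nu(\mathrm dv)=I$. By Born's rule, the data $\mathcal D=(v_1,\dots,v_N)$ are i.i.d. given $\rho^0$, with law $(v^*\rho^0v)\,\nu(\mathrm dv)$.

Except in Theorem 2, $\nu/d$ may instead be any exact projective 2-design with a uniform phase. This covers Haar-random and random Clifford bases.

We write $\rho^0=Y^0Y^{0*}$, with $Y^0$ drawn from the uniform prior on $\{Y\in\mathbb C^{d\times r}:\|Y\|_{\mathrm F}=1\}$. This is the Ginibre prior used in [GCC16]. The posterior is

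$$\hat\mu(\mathrm dY)\propto\prod_{i=1}^N\|v_i^*Y\|^2\,\mathrm dY. \tag{1}$$

Throughout, $r$ is fixed, $n\to\infty$, and

$$N/(r^2d)\to\alpha\in(0,\infty),\qquad \gamma:=\alpha r .$$

We write $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator and trace norms, and $\mathcal W_2$ for the quadratic Wasserstein distance associated with $\|\cdot\|_{\mathrm F}$. For sequences of random matrices indexed by $n$, we set

$$\|a\|_\circ:=\limsup_n\,(d^{-1}\mathbb E\|a\|_{\mathrm F}^2)^{1/2},$$

and $a\simeq a'$ means $\|a-a'\|_\circ=0$.

## 3 A Burer-Monteiro diffusion for Bayesian quantum tomography

Write $Y^0=x/\|x\|_{\mathrm F}$, where $x\in\mathbb C^{d\times r}$ has i.i.d. standard complex Gaussian entries. Let $W_t$ be an independent complex Brownian motion in $\mathbb C^{d\times r}$ whose entries have variance $t$. For the analysis only, define

$$z_t=tx+W_t,\qquad \mathcal F_t=\sigma(\mathcal D,(z_u)_{u\le t}),\qquad m_t=\mathbb E[x\mid\mathcal F_t],\qquad B_t=z_t-\int_0^tm_u\,\mathrm du .$$

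The martingale $m_t$ converges to $x$. By the innovations theorem [LS01], $B$ is an $\mathcal F_t$-Brownian motion, and in particular is independent of $\mathcal D$. To sample (1), it is therefore enough to rebuild $m_t$ from the data and a Brownian motion.

Let $G$ have the Gamma distribution with shape $r$ and scale one, and let

$$\phi(s)=\mathbb E\,\frac{sG}{sG+r}.$$

This function is increasing, strictly concave and bounded by one, with $\phi(0)=0$ and $\phi'(0)=1$. For $t\ge0$, let $s_t$ be the largest solution of

$$s=t+\alpha\phi(s), \tag{2}$$

and set

$$c_t=\frac1{1+s_t},\qquad \varrho=\alpha\phi'(s_0),\qquad b=\frac{(1-\varrho)^2}{8}.$$

By concavity, $s_0>0$ exactly when $\alpha>1$, and $\varrho<1$ exactly when $\alpha\ne1$.

For a row vector $\omega\in\mathbb C^r\cong\mathbb R^{2r}$ and $c\in(0,1]$, define

$$g_c(\omega)=\frac{\omega}{\|\omega\|^2+rc},\qquad \Gamma_c=g_c\circ(\mathrm{id}+c\,g_c)^{-1}.$$

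The Jacobian $\nabla g_c$ is symmetric and satisfies $-\frac18I\preceq c\nabla g_c\preceq I$, so the inverse exists. When $c$ is bounded away from zero, the first and second derivatives of $g_c$ and $\Gamma_c$, including those in $c$, are bounded. These maps act on matrices row by row.

Let $V_N$ be the matrix with rows $v_1^*,\dots,v_N^*$. Let $\Pi$ be the spectral projector of $V_N^*V_N$ on $[0,M+1]$, where $M=(1+\sqrt{\gamma(r+1)})^2$, and set $A=V_N\Pi$. The conditional mean satisfies an equation of TAP type. All proofs are in the Appendix.

**Lemma 1.** *For every $\alpha>0$ and $t>0$, we have $(rd)^{-1}\mathbb E\|x-m_t\|_{\mathrm F}^2\to c_t$ and*

$$(1+\gamma+t)\,m_t\simeq z_t+A^*\Gamma_{c_t}(Am_t). \tag{3}$$

Linearizing (3) gives a symmetric operator on the real space $\mathbb C^{d\times r}\cong\mathbb R^{2dr}$:

$$H_t(m)\,u=(1+\gamma+t)\,u-A^*\big(\nabla\Gamma_{c_t}(Am)\,Au\big).$$

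For $\alpha\ne1$, its clipped inverse is $K_t(m)=f(H_t(m))$, where $f(\lambda)=1/\max(\lambda,b)$.

**Lemma 2.** *Let $\alpha\ne1$ and $T>0$. There is a constant $C=C(r,\alpha,T)$ such that, whenever $0<t<t+\Delta\le T$:*

1. *$\|K_t(m)-K_t(m')\|_{\mathrm F}\le C\|m-m'\|_{\mathrm F}$ for all $m,m'$;*
2. *$\|m_{t+\Delta}-m_t-K_t(m_t)(B_{t+\Delta}-B_t)\|_\circ\le C\Delta$.*

Algorithm 1 below is an Euler scheme for the driftless diffusion $\mathrm dm=K_t(m)\,\mathrm dB$. Our main result is the following.

**Theorem 1 (Posterior sampling).** *Fix $r\ge1$ and $\alpha\in(0,\infty)\setminus\{1\}$. Let $Y^0$ be drawn from the prior, and let $N/(r^2d)\to\alpha$. For every $\epsilon>0$ there are hyperparameters, depending only on $(r,\alpha,\epsilon)$, for which Algorithm 1 runs in time polynomial in $d$ and its output $\hat Y$ satisfies*

$$\limsup_{n\to\infty}\ \mathbb E\,\mathcal W_2^2\big(\mathrm{Law}(\hat Y\mid\mathcal D),\ \hat\mu\big)\le\epsilon .$$

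Since $\|YY^*-\hat Y\hat Y^*\|_1\le2\|Y-\hat Y\|_{\mathrm F}$, the output can be coupled with an exact posterior draw so that the two states are close in trace norm.

A point estimate cannot achieve this. The proof also gives the following measure of posterior spread, which is the counterpart of known formulas for phase retrieval with Gaussian designs [BKM+19, MLKZ20].

**Proposition 1.** *For every fixed $r$ and $\alpha>0$, the supremum over estimators $\hat\rho(\mathcal D)$ of the mean fidelity $\mathbb E\|\sqrt{\hat\rho}\sqrt{\rho^0}\|_1^2$ converges to $1-c_0$. This limit is always below one, and it is positive exactly when $\alpha>1$.*

Finally, the rank need not be known.

**Theorem 2 (Unknown rank).** *Consider Pauli measurements. Let the prior draw $r$ from a fixed distribution on $\{1,\dots,R\}$ and then draw $Y^0$ as above. Suppose that $N/d$ converges to a positive limit outside $\{1,4,\dots,R^2\}$. For every $\epsilon>0$ there is a polynomial-time algorithm whose output $\hat\rho$ can be coupled, given $\mathcal D$, with an exact posterior draw $\rho$ so that $\limsup_n\mathbb E\|\hat\rho-\rho\|_1^2\le\epsilon$.*

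## 4 Algorithmic implementation

The posterior is invariant under $Y\mapsto YO$ for $O\in U(r)$. When $\alpha>1$, the process $m_t$ breaks this symmetry almost immediately, so the diffusion needs a starting point.

We compute one with the following message passing step. It acts on $m\in\mathbb C^{d\times r}$, $\Omega\in\mathbb C^{N\times r}$ and $s\ge0$:

$$\begin{aligned}
s^+&=t+\alpha\phi(s),\qquad c=1/(1+s),\qquad c^+=1/(1+s^+),\\
m^+&=c^+\big(z_t+A^*g_c(\Omega)-(\gamma-\alpha\phi(s))\,m\big),\\
\Omega^+&=Am^+-c^+g_c(\Omega).
\end{aligned} \tag{4}$$

The algorithm only uses $t=0$, for which $z_0=0$. With $a_i^*$ the rows of $A$, we also define the concave function

$$\Phi_L(Q)=\frac1d\sum_{i=1}^N\min(d\,a_i^*Qa_i,\ L).$$

**Algorithm 1: Posterior sampler for low-rank tomography**

**Input:** data $\mathcal D$, rank $r$, ratio $\alpha$, and hyperparameters $L,k,T,\Delta$ with $T/\Delta$ an integer.

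1. If $\alpha<1$, set $\bar m=0$ and go to step 4.
2. Maximize $\Phi_L$, to accuracy $1/d$, over $\{0\preceq Q\preceq I,\ \operatorname{tr}Q=r\}$. Let $U\in\mathbb C^{d\times r}$ contain the $r$ leading eigenvectors of the solution.
3. Set $s=\frac{\gamma-r}{r+1}$, $m=\sqrt{\frac{ds}{1+s}}\,U$ and $\Omega=\frac{\gamma}{\gamma+1}Am$. Apply (4) $k$ times with $t=0$, and call the resulting factor $\bar m$.
4. Draw $O$ uniformly in $U(r)$, and set $\hat m_1=\bar mO$.
5. For $j=1,\dots,T/\Delta-1$, draw $w_j\in\mathbb C^{d\times r}$ with i.i.d. standard complex Gaussian entries, and set $\hat m_{j+1}=\hat m_j+\sqrt\Delta\,K_{j\Delta}(\hat m_j)\,w_j$.

**Return:** $\hat Y=\hat m_{T/\Delta}/\|\hat m_{T/\Delta}\|_{\mathrm F}$.

The cost is at most one semidefinite program of size $O(d)$, plus a bounded number of products and diagonalizations of matrices of size $O(d)$. The starting point is optimal up to the symmetry.

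**Lemma 3.** *Let $\alpha\neq1$. For every $\epsilon>0$, one can choose $k$ and $L$ so that*

$$\limsup_n\ (rd)^{-1}\,\mathbb E\min_{O\in U(r)}\|x-\bar mO\|_{\mathrm F}^2\le c_0+\epsilon .$$

## 5 Conclusions

For typical states of fixed rank, the exact tomography posterior can be sampled in polynomial time, in Wasserstein distance, on both sides of the threshold $N=r^22^n$ at which the state becomes partly recoverable.

The guarantee is asymptotic, and we have not optimized the dependence on $\epsilon$ or tested the method numerically. It does not give accuracy in total variation, and so does not resolve posterior fluctuations that vanish with $d$. The critical ratio, ranks growing with $n$, and the convergence of Langevin dynamics on (1) are not settled here.

## 6 Appendix

### 6.1 Two properties of the measurement

Let $\kappa=\|\int(vv^*)^{\otimes2}\nu(\mathrm dv)\|_2$, so that $\int|u^*v|^4\nu(\mathrm dv)\le\kappa\|u\|^4$ for every $u$. For one qubit, the average of $(vv^*)^{\otimes2}$ is one third of the symmetric projector. Hence $\kappa=(2/3)^n$ for Pauli measurements. For a 2-design, $\kappa=2/(d+1)$.

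A connected directed multigraph is called a *cactus* if each of its blocks is a directed cycle or a loop. In a cactus, two distinct vertices are never joined by three edge-disjoint paths.

**Lemma 4.** *For a connected directed multigraph, the integral*

$$\frac1d\int\prod_{\text{edges }(i,j)}v_i^*v_j\ \prod_i\nu(\mathrm dv_i)$$

*equals one if the graph is a cactus, and has modulus at most $\sqrt\kappa$ otherwise.*

*Proof.* We start with a general bound. Suppose that the integrated vertices lie on a line, carry weights $|\chi(v)|\le1$, and each have at least one edge on either side. Edges leaving the line at its ends are capped by fixed unit vectors.

The integral is then a matrix element, between unit vectors, of a product of operators, one per vertex. Up to identity factors, the operator of a vertex is $\int\chi(v)\,u_{\mathrm R}(v)u_{\mathrm L}(v)^*\nu(\mathrm dv)$. Here $u_{\mathrm L}$ and $u_{\mathrm R}$ are tensor products of copies of $v$ and $\bar v$, one for each edge on that side. By Cauchy-Schwarz, its norm is at most

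$$\Big\|\int u_{\mathrm L}u_{\mathrm L}^*\,\mathrm d\nu\Big\|_2^{1/2}\,\Big\|\int u_{\mathrm R}u_{\mathrm R}^*\,\mathrm d\nu\Big\|_2^{1/2}. \tag{5}$$

Since $vv^*\preceq I$, each factor in (5) is at most one. It is at most $\sqrt\kappa$ if that side has two incoming edges or two outgoing edges.

Now consider the given graph. If some vertex has unequal in-degree and out-degree, phase invariance makes the integral zero. Otherwise the edges split into directed cycles, so every block is balanced and is a loop or 2-connected. Fix a root and integrate out the blocks, starting from the farthest. If all are cycles or loops, $\int vv^*\mathrm d\nu=I$ gives the value one.

In general, take a 2-connected block attached at a vertex $o$, and a neighbour $o'$ of $o$ in it. By [LEC67], its vertices can be ordered with $o$ first, $o'$ last, and every other vertex adjacent to both an earlier and a later one. Regard one edge between $o'$ and $o$ as leaving to the right. By (5), the block integrates to a function of $v_o$ bounded by the product of the suprema of its weights.

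If the block is not a cycle, some vertex other than $o$ has degree at least four. The last such vertex has exactly one edge on its right, because all later vertices have degree two. It therefore has at least three on its left, and contributes a factor $\sqrt\kappa$. ∎

Let $\Sigma=\int\|v^*x\|^2vv^*\nu(\mathrm dv)$, and write $\lambda_j$ for the $j$th largest eigenvalue.

**Lemma 5.** *We have $\mathbb E\|\Sigma-rI\|_{\mathrm F}^2\le r\kappa d$. With probability tending to one, $\lambda_1(\Sigma)\le r+1+o(1)$ and $\lambda_{r+1}(\Sigma)\le r+\frac12$.*

*Proof.* Wick's formula gives

$$\mathbb E\operatorname{tr}(\Sigma-rI)^k=\sum_\sigma r^{\#\text{cycles}(\sigma)}\int\prod_{i=1}^k(v_i^*v_{i+1})(v_i^*v_{\sigma(i)})\prod_i\nu(\mathrm dv_i),$$

where $v_{k+1}=v_1$ and $\sigma$ ranges over permutations without fixed points. The case $k=2$ gives the first claim. For a 2-design, $\Sigma=(\|x\|_{\mathrm F}^2I+xx^*)/(d+1)$, and the other claims follow directly.

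Consider Pauli measurements. Expand $v_k^*v_1$ in an orthonormal basis, and apply (5) to each of the $d$ terms with the order $1,\dots,k$. Every $i$ with $\sigma(i)>i$ gives two outgoing edges on the right of $i$, and two incoming edges on the left of $\sigma(i)$. It therefore contributes a factor $\kappa$. If there are two such indices, the integral is at most $d\kappa^2=(8/9)^n$.

The only remaining permutation is $i\mapsto i-1$. Its integral is the trace of the $k$th power of the map $X\mapsto\int vv^*Xvv^*\mathrm d\nu$. This map multiplies a Pauli string $P$ of weight $|P|$ by $3^{-|P|}$. For $k=2\lceil\sqrt n\rceil$ we obtain

$$\mathbb E\operatorname{tr}(\Sigma-rI)^k\le r(1+3^{1-k})^n+k!\,r^k(8/9)^n=r+O(n3^{-k}).$$

Markov's inequality gives the bound on $\lambda_1$.

Next, $\operatorname{tr}(x^*\Sigma x)$ has mean $r(r+1)d$, and variance $O(d)$ by Wick's formula and Lemma 4. Also $\mathbb E\|x^*x-dI\|_{\mathrm F}^2=O(d)$. With probability $1-O(d^{-1/2})$, the $r$ leading eigenvalues of $\Sigma$ thus have average at least $r+1-O(d^{-1/4})$. By convexity, they contribute at least $r-O(kd^{-1/4})$ to the expected trace above. The other eigenvalues therefore contribute $O(n3^{-k})$, and

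$$\mathbb P(\lambda_{r+1}(\Sigma)>r+\tfrac12)=O(n(2/3)^k)\to0.\qquad∎$$

### 6.2 A Gaussian calculus for the data matrix

The next lemma lets us compute with $A$ and $A^*$ in a fixed Hilbert space. Its notation is applied to matrices column by column.

**Lemma 6.** *There exist the following objects.*

- *A complex Hilbert space $(\mathcal H,\|\cdot\|_\circ)$ of sequences of random vectors in $\mathbb C^d$, modulo $\simeq$, containing the columns of $x$ and of every $W_t$.*
- *A linear isometry $y\mapsto\langle y\rangle$ from $\mathcal H$ onto a space of jointly circular centred Gaussian variables. We set $\xi=\langle x\rangle$ and $\Lambda=\gamma\|\xi\|^2$, and let $\mathcal L$ be the space of functions $h$ of these variables with $\|h\|_\Lambda^2:=\mathbb E\Lambda|h|^2<\infty$.*
- *A linear isometry $h\mapsto[h]$ from $\mathcal L$ into sequences of random vectors in $\mathbb C^N$.*
- *A linear isometry $\delta:\mathcal L\to\mathcal H$, whose range is orthogonal to the columns of $x$ and of every $W_t$.*

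*They satisfy the following rules, where $\pi:\mathcal L\to\mathcal H$ is the adjoint of $y\mapsto\langle y\rangle\in\mathcal L$.*

*(a) $y^*y'/d\to\mathbb E\overline{\langle y\rangle}\langle y'\rangle$ in $L^1$. For an independent $v\sim\nu/d$, the law of $(v^*y_1,\dots,v^*y_k)$ converges in $\mathcal W_2$ to that of $(\langle y_1\rangle,\dots,\langle y_k\rangle)$.*

*(b) $Ay\simeq[\langle y\rangle+\delta^*y]$ and $A^*[h]\simeq\pi h+\delta h$.*

*(c) $\varphi([h_1],\dots,[h_k])\simeq[\varphi(h_1,\dots,h_k)]$ if $\varphi$ is Lipschitz, or is a bounded Lipschitz function times a real-linear one.*

*Proof.* **Step 1: Poissonization and definitions.** Choose $\gamma_n\to\gamma$ with $\gamma_n\ge N/(rd)+d^{-1/3}$. Extend the data to an infinite conditionally i.i.d. sequence. Draw $N'$ from the Poisson law with mean $\gamma_n\|x\|_{\mathrm F}^2$, and let $\eta=\{v_1,\dots,v_{N'}\}$. Given $(x,W)$, this is a Poisson process with intensity $\Lambda_n\nu$, where $\Lambda_n(v)=\gamma_n\|v^*x\|^2$.

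We have $N\le N'\le N+o(d)$ outside an event whose probability is smaller than every power of $1/d$. All quantities below have moments polynomial in $d$, so this event can be ignored. We will use the Mecke formula [LP17] and its iterates:

$$\mathbb E\sum_{w\in\eta}F(w,\eta\setminus w)=\mathbb E\int F(w,\eta)\,\Lambda_n(w)\,\nu(\mathrm dw).$$

Let $\mathcal V_0$ be the span of the columns of $x$ and of the $W_t$. Given vectors $y_j(\eta)$ and a polynomial $p$ in several complex variables and their conjugates, write $p(w;\eta)=p(w^*y_1(\eta),\dots,w^*y_k(\eta))$. Define

$$[p]=(p(w;\eta\setminus w))_{w\in\eta},\qquad \delta p=\sum_{w\in\eta}w\,p(w;\eta\setminus w)-\int w\,p(w;\eta)\,\Lambda_n(w)\,\nu(\mathrm dw).$$

Let $\mathcal V$ be the smallest vector space that contains $\mathcal V_0$, and contains $\delta p$ whenever $y_1,\dots,y_k\in\mathcal V$. Each of its elements has the form $y_0+\delta p$ with $y_0\in\mathcal V_0$.

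**Step 2: The Gaussian limit.** A *monomial* is described by a directed multigraph whose vertices are unit vectors. An edge $(u,w)$ contributes $u^*w$. A vertex $u$ may also carry *legs*, which are factors $u^*e$ or $\overline{u^*e}$ with $e\in\mathcal V_0$. Each vertex is free, integrated against $\nu$, or summed over $\eta$. Some pairs of summed vertices may be required to be distinct.

A *polynomial vector* is a linear combination, with convergent coefficients, of elements of $\mathcal V_0$ and of vectors $\int wF(w)\nu(\mathrm dw)$ or $\sum_{w\in\eta}wF(w)$. Here $F$ is a connected monomial in $w$, and in the second case distinctness constraints may involve $w$. Elements of $\mathcal V$ are polynomial vectors.

To take the expectation of a monomial, first split according to which summed vertices coincide. The Mecke formula turns each resulting vertex into an integrated one, with a factor $\Lambda_n$. Wick's formula then pairs the legs into edges. The outcome is a finite combination of graph integrals, each obtained by merging summed vertices and adding edges. Lemma 4 applies to them.

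Consider a product of factors $v^*y_j$ and $\overline{v^*y_j}$, with $v\sim\nu/d$ and $y_j$ polynomial vectors. Each factor contributes exactly one edge end at $v$, and its other vertices form a connected set. Only cacti survive in the limit.

In a cactus, the cycles through $v$ pair each outgoing end with an incoming one, and different pairs are not connected away from $v$. Conversely, cacti chosen separately for the pairs glue to a cactus, and their coefficients multiply. The limiting moments therefore obey Wick's rule for a circular Gaussian family, which we call $\langle y\rangle$.

Finally, $y^*y'=\int\overline{v^*y}\,v^*y'\,\mathrm d\nu$ has variance $O(d)$, since only connected graphs contribute to a variance. This proves (a) for polynomial vectors.

**Step 3: Three identities.** Let $D_w$ denote the change in a function of $\eta$ when the point $w$ is added. For $\mathcal I(u)=\sum_{w\in\eta}u(w;\eta\setminus w)-\int u(w;\eta)$, the Mecke formula gives, conditionally on $(x,W)$, $\mathbb E\,\mathcal I(u)=0$ and

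$$\mathbb E\|\mathcal I(u)\|^2=\mathbb E\int\|u(w)\|^2+\mathbb E\iint(D_{w'}u(w))^*D_wu(w'). \tag{6}$$

These integrals are taken against $\Lambda_n\nu$. In particular, $\delta p$ is orthogonal to $\mathcal V_0$.

Take $u(w)=w\,p(w)$. In the last term of (6), the vertices $w$ and $w'$ are joined by the edge $w^*w'$ and by a path inside each of the two differences. No such graph is a cactus. Identifying $p$ with $p(\langle y_1\rangle,\dots,\langle y_k\rangle)$, we get

$$\|\delta p\|_\circ=\|p\|_\Lambda=\|[p]\|_\circ . \tag{7}$$

Let $V$ have rows $w^*$, $w\in\eta$, and let $y=y_0+\delta p$. Then $v^*D_vy=p(v)+\mathcal I(u_v)$, where $u_v(w)=(v^*w)D_vp(w)$. Apply (6) to $u_v$. In the first term, $v$ and $w$ are joined by at least three edge-disjoint paths. In the second, $w$ and $w'$ are joined through $v$ and inside each second difference. Hence $\mathbb E\,\Lambda_n(v)|\mathcal I(u_v)|^2\to0$ for $v\sim\nu/d$, and the Mecke formula gives

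$$Vy\simeq[\langle y\rangle+p]. \tag{8}$$

The projection of $\Lambda p$ on the Gaussian space is a combination of $\xi$ and the $\langle y_j\rangle$, so it equals $\langle\pi p\rangle$ with $\pi p\in\mathcal V$. The polynomial vector $e=\int w\,(\Lambda_n(w)p(w)-w^*\pi p)\,\nu(\mathrm dw)$ satisfies $\|e\|_\circ^2=\mathbb E\,\overline{\langle e\rangle}(\Lambda p-\langle\pi p\rangle)=0$ by Step 2. Therefore

$$V^*[p]\simeq\pi p+\delta p. \tag{9}$$

**Step 4: From $V$ to $A$.** Let $S=V^*V$, which maps polynomial vectors to polynomial vectors. If $e$ is the error in (8), then $V^*e$ is a polynomial vector and $\|V^*e\|^2\le\|e\|\,\|VV^*e\|$. Hence $V^*e\simeq0$.

Wick's formula gives $\|\langle y\rangle\|_\Lambda^2\le\gamma(r+1)\|y\|_\circ^2$. By (7)–(9), for each $y\in\mathcal V$ there is thus $y'\in\mathcal V$ with

$$Sy\simeq y',\qquad\|y'\|_\circ\le M\|y\|_\circ .$$

Given $(x,W)$ and the set $\eta$, the points beyond the first $N$ form a uniformly random subset of proportion $\tau=o(1)$. For any vectors $u_w$ attached to the points, their sum over this subset has mean squared norm at most $\tau\sum\|u_w\|^2+\tau^2\|\sum u_w\|^2$. So (7)–(9) and $Sy\simeq y'$ remain true when only the first $N$ points are kept in $V$ and $[p]$. We do so from now on.

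Then $\|(I-\Pi)y\|_\circ\le(M+1)^{-1}\|(I-\Pi)y'\|_\circ$. Iterating gives $(I-\Pi)y\simeq0$. Also $V_N(I-\Pi)y\simeq0$, because its squared norm is $((I-\Pi)y)^*V_N^*V_Ny$. Hence (8) and (9) hold with $A$ in place of $V$.

**Step 5: Closure.** Sequences of finite $\|\cdot\|_\circ$-norm form a complete space modulo $\simeq$, by a diagonal argument. Let $\mathcal H$ be the closure of $\mathcal V$. Polynomials are dense in $\mathcal L$, so $\delta$ and $[\cdot]$ extend by (7). Since $\|A\|_2^2\le M+1$, rules (a) and (b) extend by continuity.

For polynomials $h_j,p$ and a Lipschitz $\varphi$, the Mecke formula and Step 2 give $\|\varphi([h])-[p]\|_\circ=\|\varphi(h)-p\|_\Lambda$. Density yields the first case of (c). The second follows by truncating the linear factor. ∎

### 6.3 Proof of Lemma 1

We use twice the identity

$$\mathbb E(G-r)\psi(G)=\mathbb E\,G\psi'(G), \tag{10}$$

which follows by integration by parts.

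**Step 1: Message passing.** Say that $m\in\mathcal H^r$ has *strength* $s$ if $\omega=\langle m\rangle$ equals $c(s\xi+\zeta)$, where $c=1/(1+s)$ and $\zeta$ is independent of $\xi$ with covariance $sI$. Then $\omega$ and $\xi-\omega$ are independent, with covariances $(1-c)I$ and $cI$. In particular, $\|x-m\|_\circ^2=rc$. Moreover

$$\ell:=\mathbb E[\|\xi\|^2\mid\omega]=\|\omega\|^2+rc$$

has the law of $c(sG+r)$, and $\mathbb E[\|\xi\|^2(\xi-\omega)\mid\omega]=c\,\omega$. For $g=g_c(\omega)=\omega/\ell$, unitary invariance gives

$$\mathbb E\Lambda\,g^*g=\alpha\phi(s)I,\qquad \mathbb E\Lambda\,(\xi-\omega)^*g=c\,\alpha\phi(s)I,\qquad \mathbb E\Lambda\,\omega^*g=\gamma(1-c)I .$$

The last two identities show that $\pi g=\alpha\phi(s)(x-m)+\gamma m$. If $\Omega\simeq[\omega]$, Lemma 6 therefore turns (4) into

$$m^+\simeq c^+\big(z_t+\alpha\phi(s)\,x+\delta g\big),\qquad \Omega^+\simeq[\langle m^+\rangle]. \tag{11}$$

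The first identity shows that $m^+$ has strength $s^+$. For $t>0$, start from $(m,\Omega,s)=(0,0,0)$. The iterates $m^{(k)}$ are functions of $(\mathcal D,z_t)$, and their strengths increase to $s_t$, the unique solution of (2).

**Step 2: Optimality.** Let $\eta_\gamma$ be the Poisson process with conditional intensity $\gamma\|v^*x\|^2\nu(\mathrm dv)$. Here $\gamma=\alpha r$ is allowed to vary, and $s=s(\gamma,t)$ solves (2). Step 1 applies to a random subsample of $\eta_\gamma$ of size $\lfloor rd(\gamma-d^{-1/3})\rfloor$.

Let $I_n(\gamma,t)$ be the mutual information between $x$ and $(\eta_\gamma,z_t)$, divided by $rd$. The Gaussian and Poisson information identities [GSV05, LS01, AW12] state that

$$\partial_tI_n=\frac1{rd}\min_m\mathbb E\|x-m\|_{\mathrm F}^2,\qquad \partial_\gamma I_n=\frac1r\min_\psi\mathbb E\,\mathrm{kl}\big(\|v^*x\|^2,\psi(v)\big).$$

The minima are over functions of $(\eta_\gamma,z_t)$, the vector $v\sim\nu/d$ is independent, and $\mathrm{kl}(a,a')=a\log(a/a')-a+a'$. Both derivatives are bounded uniformly in $n$.

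Insert $m=m^{(k)}$ and $\psi(v)=\|v^*m^{(k)}\|^2+rc$, with $c$ corresponding to the strength of $m^{(k)}$. Lemma 6(a) applies, since $\log\psi$ is Lipschitz in $v^*m^{(k)}$. Letting $n\to\infty$ and then $k\to\infty$ gives, for $t>0$,

$$\limsup_n\partial_tI_n\le\frac1{1+s},\qquad \limsup_n\partial_\gamma I_n\le\Psi(s):=\frac1r\,\mathbb E[G\log G-G_s\log G_s], \tag{12}$$

where $G_s=(sG+r)/(1+s)$. By (10), $\Psi'(s)=-\phi(s)/(r(1+s)^2)$. Hence the expression

$$i(\gamma,t)=\log(1+s)+\gamma\Psi(s)-\frac{s-t}{1+s}$$

is stationary in $s$ at the solution of (2). Its partial derivatives in $t$ and $\gamma$ are thus the two bounds in (12).

Both $I_n(0,t)$ and $i(0,t)$ equal $\log(1+t)$. Integrating (12) in $\gamma$ gives $\limsup I_n\le i$. Integrating it in $t$, and using $I_n(\gamma,T)\ge\log(1+T)$, gives

$$\liminf_nI_n(\gamma,t)\ge i(\gamma,t)+\log(1+T)-i(\gamma,T).$$

The last difference vanishes as $T\to\infty$, because $0\le s(\gamma,T)-T\le\alpha$ and $\Psi(s)\to0$. So $I_n\to i$. Since $I_n$ is concave in $t$, we conclude that $\partial_tI_n\to1/(1+s)$.

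**Step 3: Conclusion.** For any $\gamma'>\gamma$, the data $\mathcal D$ can be realized as a random subsample of $\eta_{\gamma'}$, outside a negligible event. Letting $\gamma'\downarrow\gamma$ gives $\liminf(rd)^{-1}\mathbb E\|x-m_t\|_{\mathrm F}^2\ge c_t$. Step 1 gives the matching upper bound.

By Pythagoras' theorem, $\|m^{(k)}-m_t\|_\circ\to0$ as $k\to\infty$. Thus $m_t\in\mathcal H^r$ has strength $s_t$. With $\omega_t=\langle m_t\rangle$, passing to the limit in (4) gives

$$Am_t\simeq[\omega_t+c_tg_{c_t}(\omega_t)],\qquad(1+\gamma+t)\,m_t\simeq z_t+A^*[g_{c_t}(\omega_t)]. \tag{13}$$

These imply (3). ∎

### 6.4 Proof of Lemma 2

Constants below depend only on $(r,\alpha,T)$. For symmetric matrices $H,H'$, comparing matrix elements between their two eigenbases gives

$$\|f(H)-f(H')\|_{\mathrm F}\le b^{-2}\|H-H'\|_{\mathrm F}. \tag{14}$$

The operator $H_t(m)-H_t(m')$ has the form $A^*DA$. Here $D$ is block diagonal, and its $i$th block has Frobenius norm at most $C\|a_i^*(m-m')\|$. Since $A$ is bounded, the first claim follows.

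For the second, write $s,c,\omega,H$ for $s_t,c_t,\omega_t,H_t(m_t)$. Let $\Xi$ be the orthogonal projector of $\mathbb C^d$ on the span of the columns of $x$ and $m_t$. Their normalized Gram matrix has an invertible limit. By Lemma 6, $H$ and $\Xi$ act on $\mathcal H^r$ as bounded symmetric real-linear operators, and $\langle\Xi u\rangle=\mathbb E[\langle u\rangle\mid\xi,\omega]$.

**Step 1: A spectral gap in $\mathcal H^r$.** We show that, for some constant $C_0$,

$$H':=H+C_0\Xi\succeq bI\quad\text{on }\mathcal H^r. \tag{15}$$

As an operator on $\mathbb R^{2r}$, $J=\nabla g_c(\omega)$ equals $\ell^{-1}(I-2\omega\omega^\top/\ell)$. Averaging over the direction of $\omega$ gives

$$\mathbb E\Lambda J=(\gamma-\alpha\phi(s))I,\qquad c^2\,\mathbb E\Lambda J^2=\gamma c\ \mathbb E\Big[\frac1{sG+r}-\frac{2sG}{(sG+r)^3}\Big]I=\alpha\phi'(s)I\preceq\varrho I .$$

The last equality is (10) with $\psi(G)=(sG+r)^{-2}$.

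Let $u\in\mathcal H^r$, $U=\langle u\rangle$ and $h=\delta^*u$, so that $\|h\|_\Lambda\le\|u\|_\circ$. Let $D=J(I+cJ)^{-1}$. By Lemma 6 and (13), the quadratic form of $H$ at $u$ is

$$(1+\gamma+t)\|u\|_\circ^2-\mathbb E\Lambda\,(U+h)\cdot D(U+h).$$

Set $\tau=(1-\varrho)/4$. Since $cD\preceq I/2$ and $cJ\preceq I$, maximizing pointwise over $h$ gives

$$(U+h)\cdot D(U+h)-\frac{\|h\|^2}{c(1+\tau)}\le U\cdot J(I-\tau cJ)^{-1}U\le U\cdot\Big(J+\frac{\tau c}{1-\tau}J^2\Big)U .$$

Split $U$ into $\langle\Xi u\rangle$ and a centred part independent of $(\xi,\omega)$. The cross term has zero expectation, and the first part contributes at most $C_0\|\Xi u\|_\circ^2$. Since $1+\gamma+t=1/c+\gamma-\alpha\phi(s)$, the form is at least

$$\frac\tau c\Big(\frac1{1+\tau}-\frac\varrho{1-\tau}\Big)\|u\|_\circ^2-C_0\|\Xi u\|_\circ^2\ \ge\ b\|u\|_\circ^2-C_0\|\Xi u\|_\circ^2 .$$

This proves (15). The finite-dimensional operators $H'$ are uniformly bounded. By polynomial approximation, their continuous functional calculus agrees with the one on $\mathcal H^r$. Therefore

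$$f(H')H'u\simeq u\qquad\text{for all }u\in\mathcal H^r. \tag{16}$$

**Step 2: Linearization.** Let $u=m_{t+\Delta}-m_t$ and $c'=c_{t+\Delta}$. By (2), $\mathrm ds_t/\mathrm dt\le1/(1-\varrho)$, so $c-c'\le C\Delta$. The martingale property shows that $\langle u\rangle$ is independent of $\omega$. Its covariance, and its cross-covariance with $\xi$, both equal $(c-c')I$. Consequently

$$\Xi u\simeq\frac{c-c'}{c}(x-m_t),\qquad\|\Xi u\|_\circ\le C\Delta .$$

By (13), $Au\simeq[h]$ for some $h$ with $\|h\|\le C(\|\langle u\rangle\|+\Delta)$ pointwise. Subtract (3) at times $t+\Delta$ and $t$, and expand $\Gamma$ to first order inside $\mathcal L$. The remainder is pointwise $O(\|h\|^2+\Delta)$. Its $\mathcal L$-norm is $O(\Delta)$, because $\langle u\rangle$ is Gaussian with variance $O(\Delta)$. With $w=W_{t+\Delta}-W_t$, we obtain $\|H'u-w\|_\circ\le C\Delta$. By (16),

$$\|u-f(H')w\|_\circ\le C\Delta .$$

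The operator $\Xi$ has bounded rank, so (14) gives $\|f(H')-f(H)\|_{\mathrm F}=O(1)$. As $w$ is a Gaussian matrix independent of $(H,H')$, this implies $f(H')w\simeq f(H)w$. Finally, $B_{t+\Delta}-B_t-w=\int_t^{t+\Delta}(x-m_{t'})\,\mathrm dt'$ has $\|\cdot\|_\circ$-norm at most $\sqrt r\Delta$. The second claim follows. ∎

### 6.5 Proof of Lemma 3

For $\alpha<1$ we have $c_0=1$, and there is nothing to prove. Assume $\alpha>1$, that is $\gamma>r$, and let $\theta=(r+1)(\gamma+1)$. We first show that deleting a few outcomes leaves at most $r$ eigenvalues near $\theta$.

**Lemma 7.** *There is $\epsilon_0>0$ with the following property. For every $\epsilon>0$, one can delete a random set of outcomes, of expected size $o(d)$, so that the sum $S'$ of the remaining $v_iv_i^*$ satisfies $\lambda_1(S')\le\theta+\epsilon$ and $\lambda_{r+1}(S')\le\theta-\epsilon_0$ with probability tending to one.*

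*Proof.* It suffices to treat the larger set $\eta$. Let its points arrive during the time interval $[0,\gamma_n]$, at rate $\|w^*x\|^2\nu(\mathrm dw)$. Fix $a\in(0,1)$ and $\epsilon>0$, and define the barrier

$$Z_u=\epsilon I+\Big(\frac Ia+\frac{\gamma_n(rI-\Sigma)}{1-a}\Big)_++u\Big(\frac\Sigma{1-a}+\epsilon I\Big).$$

Let $S_u$ be the sum of $ww^*$ over the points accepted by time $u$, and let $R_u=(Z_u-S_u)^{-1}$. Accept an arriving point $w$ if $w^*R_{u-}w\le a$ and $\|w^*x\|^2\le\kappa^{-1/2}$. As $a<1$, we always have $S_u\prec Z_u$. Hence, for every $j$,

$$\lambda_j(S_{\gamma_n})\le\max\Big\{\frac1a+\frac{\gamma_nr}{1-a},\ \frac{\gamma_n\lambda_j(\Sigma)}{1-a}\Big\}+(1+\gamma_n)\epsilon . \tag{17}$$

We now count the rejections. For $\tau>0$, let $R^\tau_u=(Z_u+\tau I-S_u)^{-1}\preceq R_u$. Between arrivals, its derivative is $-R^\tau(\Sigma/(1-a)+\epsilon I)R^\tau$. By the Sherman-Morrison formula, an accepted point increases it by at most $R^\tau ww^*R^\tau/(1-a)$. The compensator of these jumps thus has rate at most $R^\tau\Sigma R^\tau/(1-a)$.

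For an independent $v\sim\nu/d$, the process $v^*R^\tau_uv+\epsilon\int_0^u\|R^\tau_{u'}v\|^2\mathrm du'$ is therefore a supermartingale. Letting $\tau\downarrow0$ gives

$$\mathbb E\int_0^{\gamma_n}\|R_uv\|^2\,\mathrm du\le\epsilon^{-2}.$$

For fixed $\tau$, its martingale part has variance at most $\gamma_n(1-a)^{-2}\tau^{-4}\sqrt\kappa$, which tends to zero. By Lemma 5, $v^*Z_0^{-1}v$ converges in probability to $a'=(1/a+\epsilon)^{-1}<a$. Since $R_u\preceq R_u^\tau+\tau R_u^2$, we get

$$\limsup_n\int_0^{\gamma_n}\mathbb P(v^*R_uv>a)\,\mathrm du\le\frac{2\tau}{\epsilon^2(a-a')}.$$

As $\tau$ is arbitrary, this limit is zero. The expected number of rejections is $d\int_0^{\gamma_n}\mathbb E[\|v^*x\|^2\mathbf 1\{v\text{ is rejected at }u\}]\,\mathrm du$. It is $o(d)$ by Cauchy-Schwarz.

At $a=1/(\gamma+1)$, both $1/a+\gamma r/(1-a)$ and $\gamma(r+1)/(1-a)$ equal $\theta$. With Lemma 5, (17) gives the bound on $\lambda_1$. The first of these expressions has negative derivative there, because $\gamma>r$. A slightly larger $a$, together with $\lambda_{r+1}(\Sigma)\le r+\frac12$, therefore gives the bound on $\lambda_{r+1}$. Delete the points rejected in either run. ∎

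We next identify the leading eigenspace. Let $s_*=(\gamma-r)/(r+1)$ and $q_*=s_*/(1+s_*)$. Consider the map

$$y\mapsto s_*x+\gamma^{-1}\delta\langle y\rangle$$

on the set of $y\in\mathcal H^r$ for which the columns of $y-s_*x$ are orthogonal to those of $x$. It is a contraction with ratio $\sqrt{r/\gamma}$. At its fixed point, the covariance $X$ of $\langle y\rangle-s_*\xi$ solves $\gamma X=(r+1)s_*^2I+rX$, so $X=s_*I$. Thus $m_*=y/(1+s_*)$ has strength $s_*$, and Lemma 6 gives

$$Am_*\simeq(1+1/\gamma)[\langle m_*\rangle],\qquad m_*^*m_*/d\to q_*I,\qquad\|Am_*\|_\circ^2=q_*r\theta. \tag{18}$$

Let $Q_*$ be a rank-$r$ projector whose range contains the columns of $m_*$. Since $Q_*\succeq m_*m_*^*/\|m_*\|_2^2$, (18) and Lemma 6(c) give

$$\liminf_{L\to\infty}\ \liminf_n\ \mathbb E\,\Phi_L(Q_*)\ge r\theta .$$

The same holds for the solution $\hat Q$ found in step 2 of the algorithm.

The matrix $\Pi S'\Pi$ obeys the eigenvalue bounds of Lemma 7. Let $Q'$ be its leading rank-$r$ spectral projector. Every feasible $Q$ satisfies $\|Q-Q'\|_{\mathrm F}^2\le2(r-\operatorname{tr}QQ')$. Hence, with probability tending to one and uniformly in $Q$,

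$$\Phi_L(Q)\le\operatorname{tr}(\Pi S'\Pi Q)+o(1)\le r\theta+r\epsilon-\frac{\epsilon_0}2\|Q-Q'\|_{\mathrm F}^2+o(1).$$

Apply this to $Q_*$ and $\hat Q$, and take expectations, using that $\Phi_L$ is bounded. As $\epsilon$ is arbitrary, $\limsup_n\mathbb E\|\hat Q-Q_*\|_{\mathrm F}^2\to0$ when $L\to\infty$. The same is true of $UU^*$, the rank-$r$ projector nearest to $\hat Q$. So there are random unitaries $O'$ for which $\|\sqrt{dq_*}\,UO'-m_*\|_\circ\to0$ as $L\to\infty$.

By (18) and (11), running step 3 from $m_*$ would produce iterates whose strengths converge to $s_0$. Choose $k$ accordingly. At $t=0$, the $k$ iterations form a map that commutes with right multiplication by $O'$ and has a Lipschitz constant independent of $n$ and $L$. Taking $L$ large completes the proof. ∎

### 6.6 Proof of Theorem 1

We couple the randomness of the algorithm with the process $z_t$.

Let $O\in U(r)$ maximize $\operatorname{Re}\operatorname{tr}(O^*\bar m^*z_\Delta)$, with ties broken uniformly using extra randomness included in $\mathcal F_\Delta$. Given $\mathcal D$, the law of $z_\Delta$ is invariant under right multiplication by $U(r)$, so $O$ is uniform. Set $\sqrt\Delta\,w_j=B_{(j+1)\Delta}-B_{j\Delta}$ for $j\ge1$. These matrices are independent of $\mathcal F_\Delta$. Given $\mathcal D$, the output $\hat Y$ therefore has the law prescribed by Algorithm 1, while $Y^0$ has law $\hat\mu$. It suffices to bound $\mathbb E\|\hat Y-Y^0\|_{\mathrm F}^2$.

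**The initial error.** Since $W_\Delta$ is independent of $\bar m$, the matrix $\bar m^*z_\Delta/\Delta-\bar m^*x$ has expected norm $O(\sqrt d)$. So $O$ minimizes $\|x-\bar mO\|_{\mathrm F}^2$ up to $o(d)$. Lemma 3, used with accuracy $\epsilon_1$, gives $\|x-\hat m_1\|_\circ^2\le r(c_0+\epsilon_1)$. As $\hat m_1$ is $\mathcal F_\Delta$-measurable, Pythagoras' theorem and Lemma 1 yield

$$\|\hat m_1-m_\Delta\|_\circ^2\le r(c_0-c_\Delta+\epsilon_1)\le C\Delta+r\epsilon_1 .$$

**Propagation.** Let $E_j=\hat m_j-m_{j\Delta}$, and let $e_j$ be the error in the second claim of Lemma 2 at time $j\Delta$. Then

$$E_{j+1}=E_j+\sqrt\Delta\,\big(K_{j\Delta}(\hat m_j)-K_{j\Delta}(m_{j\Delta})\big)w_j-e_j .$$

Both added terms have conditional mean exactly zero given $\mathcal F_{j\Delta}$, because $m_t$ and $B_t$ are martingales. They are thus orthogonal to $E_j$, and Lemma 2 gives

$$\|E_{j+1}\|_\circ^2\le(1+C\Delta)\|E_j\|_\circ^2+C\Delta^2 .$$

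Hence $\|E_{T/\Delta}\|_\circ^2\le C'(\Delta+\epsilon_1)$, where $C'$ depends only on $(r,\alpha,T)$.

**Conclusion.** By Lemma 1, $\|x-m_T\|_\circ^2=rc_T\le r/(1+T)$. Moreover,

$$\|\hat Y-Y^0\|_{\mathrm F}\le2\min\big(1,\ \|\hat m_{T/\Delta}-x\|_{\mathrm F}/\|x\|_{\mathrm F}\big),$$

and $\|x\|_{\mathrm F}^2/(rd)\to1$ in probability. Therefore

$$\limsup_n\mathbb E\|\hat Y-Y^0\|_{\mathrm F}^2\le\frac8{1+T}+8C'(\Delta+\epsilon_1).$$

Choose $T$ large, then $\Delta$ and $\epsilon_1$ small, and finally $k$ and $L$ by Lemma 3. ∎

### 6.7 Proof of Proposition 1

For an estimator $\hat\rho$, let $F=\|\sqrt{\hat\rho}\sqrt{\rho^0}\|_1=\|\sqrt{\hat\rho}\,x\|_1/\|x\|_{\mathrm F}$. Fix $t>0$. Let $O\in\mathbb C^{d\times r}$ be an isometric polar factor of $\sqrt{\hat\rho}\,z_t$, and let

$$\hat F=\min\big(1,\ \|\sqrt{\hat\rho}\,z_t\|_1/(t\sqrt{rd})\big).$$

Since $\mathbb E\|\sqrt{\hat\rho}\,W_t\|_{\mathrm F}^2=rt$, both $\hat F$ and $\operatorname{Re}\operatorname{tr}(O^*\sqrt{\hat\rho}\,x)/\sqrt{rd}$ differ from $F$ by $o(1)$ in $L^1$, uniformly over estimators.

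The matrix $m=\hat F\sqrt{rd}\sqrt{\hat\rho}\,O$ is $\mathcal F_t$-measurable, and satisfies $(rd)^{-1}\mathbb E\|x-m\|_{\mathrm F}^2\le1-\mathbb EF^2+o(1)$. Lemma 1 gives $\limsup\mathbb EF^2\le1-c_t$. Letting $t\downarrow0$ proves the upper bound, which settles the case $\alpha\le1$.

For $\alpha>1$, take $\hat\rho$ proportional to $\bar m\bar m^*$. Then $\min_O\|x-\bar mO\|_{\mathrm F}^2\ge(1-F^2)\|x\|_{\mathrm F}^2$, and Lemma 3 gives the lower bound. ∎

### 6.8 Proof of Theorem 2

We first show that the rank can be read from the data. With sums running over Pauli strings $P\ne I$, let

$$\psi(v,w)=d|v^*w|^2-1=\sum_P(v^*Pv)(w^*Pw),\qquad \mathcal U=\frac1{N(N-1)}\sum_{i\ne j}\psi(v_i,v_j).$$

Under $\nu/d$, the variables $v^*Pv$ are orthogonal, with second moments $3^{-|P|}$. Fix the rank $r$, and put $X_P=\operatorname{tr}(x^*Px)$. Then

$$\mathbb E[\mathcal U\mid x]=\sum_P9^{-|P|}X_P^2/\|x\|_{\mathrm F}^4 .$$

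Wick's formula gives $\mathbb EX_P^2=rd$ and $\operatorname{Cov}(X_P^2,X_Q^2)=2r^2d^2\mathbf 1_{P=Q}+O(d)$. Also $\sum_P9^{-|P|}=(4/3)^n-1$ and $\sum_P81^{-|P|}\le(28/27)^n$. By Chebyshev's inequality, $d(3/4)^n\,\mathbb E[\mathcal U\mid x]\to1/r$ in probability.

A union bound over the $6^n$ outcomes shows that, with probability tending to one, the outcome law has density at most $Cn$ with respect to $\nu/d$. Under $\nu/d$, the function $v\mapsto\mathbb E[\psi(v,v_1)\mid x]$ has mean square at most $\mathbb E[\mathcal U\mid x]$, and $\psi$ has mean square at most $(4/3)^n$. The variance formula for U-statistics then gives

$$\operatorname{Var}(\mathcal U\mid x)\le\frac{Cn}{N}\,\mathbb E[\mathcal U\mid x]+\frac{Cn^2}{N^2}(4/3)^n .$$

This is negligible compared with $\mathbb E[\mathcal U\mid x]^2$. Hence the integer $\hat r\le R$ minimizing $|d(3/4)^n\mathcal U-1/\hat r|$ equals $r$ with probability tending to one.

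Run Algorithm 1 with rank $\hat r$ and the corresponding ratio, which differs from one by assumption. On $\{\hat r=r\}$, couple its output with $Y^0$ as in the proof of Theorem 1. Otherwise, use independent randomness. Given $\mathcal D$, the output then has the law prescribed by the algorithm, and $\rho^0$ has the posterior law under the mixture prior. The trace norm between two states is at most two, so Theorem 1 with accuracy $\epsilon/4$ for each $r\le R$ gives the result. ∎
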